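# The order of a functional depth and the limits of partial observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a random function must be observed for its depth to be estimable. Every non-degenerate, distance invariant, weakly continuous depth on $\mathbb L_p$, $1\le p<\infty$, has an *order* $m\in\{1,2,\dots,\infty\}$. Under any mechanism that observes the functions independently, the depth can be estimated consistently if and only if the joint distributions at $m$ points can. When $p\neq2$ and $m=\infty$, we prove this under a uniform version of the continuity. In Hilbert space every such depth has infinite order, so estimating it requires estimating the whole law. For $p\ne2$ every order occurs. For discretely sampled curves we obtain a necessary and sufficient condition on the sampling grids.

## 1 Introduction

This work concerns the meeting point of statistical depth and the incomplete records of functional data analysis (FDA). Depth ranks curves from the centre outwards, and thereby supplies medians, trimmed means and classifiers. The curves themselves, however, are seen only at a few times, on fragments of their domain, or through a noisy instrument.

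Nieto-Reyes and Battey (2016) built this difficulty into their six-property definition of functional depth. Their continuity property, P-6, ensures that depth is estimable whenever the data yield a consistent estimate of the entire law $P$. This sufficient condition asks a great deal. Means and covariances can be estimated from two points per curve, and a depth is also only a summary of $P$. What does a valid depth actually need?

We answer this question simultaneously for all depths on $\mathbb L_p$ that satisfy P-6 and the distance invariance property P-1, subject to one uniformity proviso. Such a depth is a function of the $m$-point distributions of the curves for a smallest $m$, possibly infinite. Our main theorem says that it needs *all* of the information in those distributions. No observation mechanism can discard part of that information and still permit estimation of the depth.

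The possible values of $m$ depend on the norm. On $\mathbb L_2$ only $m=\infty$ occurs, so the sufficient condition of Nieto-Reyes and Battey is also necessary. In particular, no valid depth can be estimated nonparametrically from a bounded number of points per curve. On every other $\mathbb L_p$ we construct depths of each order, including one for which a single point per curve suffices.

Section 2 reviews earlier work and fixes notation. Section 3 defines the order, states the main results and discusses their implications. Section 4 compares the spaces $\mathbb L_p$. The proofs are collected in Section 5.

## 2 Background and notation

### 2.1 Earlier work and a heuristic explanation

The definition of Nieto-Reyes and Battey (2016) was refined by Gijbels and Nagy (2017), and a construction tailored to it appears in Nieto-Reyes and Battey (2021). Consistency of depths computed from reconstructed curves is established by Nagy, Gijbels and Hlubinka (2016), Nagy and Ferraty (2019) and Wynne and Nagy (2021). Elías et al. (2023) adapt integrated depth to incomplete curves. Integrated depths built on marginals of a prescribed order were introduced by Nagy, Gijbels and Hlubinka (2017), from whom we borrow the term.

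On the negative side, fragments need not identify the covariance (Descary and Panaretos, 2019), and sparse designs do not identify the law (Zhu and Wang, 2023). Neither fact settles whether some suitably designed depth is identified. The nearest precedent that we know for a result about a whole class of functionals is due to Obenchain (1971); see Dudley (2006, Theorem 4). It says that a multivariate location statistic equivariant under all affine maps, singular ones included, is the mean.

Our argument runs as follows. Suppose that the data cannot distinguish $P$ from $Q$. An estimable depth is then unchanged when $P$ replaces $Q$ in any mixture. By invariance the same holds for every similar copy of the pair, and by continuity such replacements can be accumulated. We show that they generate every change of law that preserves marginals of lower order than those on which $P$ and $Q$ differ. This is a nonlinear, infinite dimensional relative of Wiener's Tauberian theorem and of the Pompeiu problem (Brown, Schreiber and Taylor, 1973).

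### 2.2 The framework

Let $\mathfrak F=\mathbb L_p[0,1]$ over the reals, with $1\le p<\infty$ and norm $\|\cdot\|$. Up to isometry, the case $p=2$ covers every infinite dimensional separable Hilbert space. A *similarity* is a bijection of $\mathfrak F$ that multiplies all distances by a positive constant. Similarities are affine, by the Mazur–Ulam theorem.

Measures are finite, signed and Borel. We write $g\sigma$ for the image of $\sigma$ under $g$, $\|\sigma\|_{TV}$ for its total variation norm, and $\Delta_h=\delta_h-\delta_0$. The set $\mathcal P$ of laws on $\mathfrak F$ carries the bounded Lipschitz metric $d_{\mathcal P}$. The law of $X$ is $\mathcal L(X)$.

A *domain* is a non-empty convex set $\mathcal P_0\subset\mathcal P$ that is stable under similarities and under convolution with arbitrary laws. The atomless laws form a domain, as do the laws charging no closed hyperplane. Every domain contains laws arbitrarily near $\delta_0$, and is therefore dense.

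For $D:\mathfrak F\times\mathcal P_0\to\mathbb R$, we use the following forms of the properties of Nieto-Reyes and Battey.

- **P-1.** $D(gx,gP)=D(x,P)$ for every similarity $g$.
- **P-2.** If $P$ is centrally symmetric about $\theta$, then $\theta$ is a deepest point.
- **P-3.** If $z$ is deepest, $y\notin\{x,z\}$ and $\max\{\|y-z\|,\|y-x\|\}<\|x-z\|$, then $D(x,P)<D(y,P)<D(z,P)$.
- **P-4.** $D(\cdot,P)$ is upper semicontinuous.
- **P-6.** $D(x,\cdot)$ is weakly continuous on $\mathcal P_0$ for every $x$.

Their property P-5 plays no part here. We call $D$ *admissible* if it satisfies P-1 and P-6 and $D(\cdot,P)$ is non-constant for some $P$. In one case we need a uniform version of P-6 for smoothed contaminations.

- **P-6S.** For all $x\in\mathfrak F$ and $R,\gamma\in\mathcal P_0$ there is $c\in(0,1]$ such that $C\mapsto D(x,(1-c)R+c\,\gamma*C)$ is uniformly continuous on $\mathcal P$.

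The *$k$-point marginal* $P^{[k]}$ is the law of $(V_j,X(V_j))_{j\le k}$, where $X\sim P$ and the uniform times $V_1,\dots,V_k$ are all independent. It is continuous in $P$ and extends linearly to measures. We let $\sigma^{[0]}$ be the total mass and $\sigma^{[\infty]}=\sigma$.

Fix a jointly measurable version of $(x,v)\mapsto x(v)$. For $v\in[0,1]^k$, let $\sigma_v$ be the image of $\sigma$ under $x\mapsto(x(v_j))_{j\le k}$. Then $\sigma^{[k]}=0$ if and only if $\sigma_v=0$ for almost every $v$.

## 3 The order of a functional depth

**Definition 3.1.** The *order* of $D$ is the least $m\in\{0,1,\dots,\infty\}$ such that $P^{[m]}=Q^{[m]}$ implies $D(\cdot,P)=D(\cdot,Q)$ for $P,Q\in\mathcal P_0$. Two laws $P,Q\in\mathcal P_0$ are *interchangeable* if
$$D(\cdot,(1-c)R+cP)=D(\cdot,(1-c)R+cQ)\qquad\text{for all }R\in\mathcal P_0,\ c\in[0,1].$$

An admissible depth has order at least one, because $D(x,P)=D(0,\mathcal L(X-x))$.

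**Definition 3.2.** A *model* is a convex dense set $\mathcal M\subset\mathcal P_0$. An *observation scheme* is an array of known Markov kernels $K_{n,i}$, $i\le n$, from $\mathfrak F$ to arbitrary measurable spaces. The data are independent draws from $K_{n,i}(X_i,\cdot)$, where $X_1,\dots,X_n$ are i.i.d. with law $P\in\mathcal M$.

A map $\Phi$ from $\mathcal M$ to a separable metric space is *recoverable* if, for every compact $\mathcal C\subset\mathcal M$, some possibly randomised estimator converges in probability to $\Phi(P)$ under each $P\in\mathcal C$. The depth is recoverable if $D(x,\cdot)$ is recoverable for every $x$.

**Theorem 3.3.** *Let $D$ be admissible, of order $m$. If $p\ne2$ and $m=\infty$, assume also P-6S. Then $P,Q\in\mathcal P_0$ are interchangeable if and only if $P^{[m]}=Q^{[m]}$.*

**Theorem 3.4.** *Under the same hypotheses, for every model and every observation scheme, $D$ is recoverable if and only if $P\mapsto P^{[m]}$ is recoverable.*

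### 3.1 Discussion of the hypotheses

*The domain.* Continuity cannot be required at all laws. By P-1, $D(x,P)=D(0,\mathcal L(a(X-x)))$ for every $a>0$, so continuity at $\delta_0$ would make $D$ constant. Our results allow any domain. For example, the spatial depth on $\mathbb L_2$ (Chakraborty and Chaudhuri, 2014) is admissible on the atomless laws.

*Uniformity.* P-6S holds whenever $D(x,\cdot)$ is locally uniformly continuous. We do not know whether it can be removed from the one case in which it is assumed. It is not needed in Theorems 3.5 and 4.1.

*Other functionals.* The proofs use P-1 only to exclude order zero and to know that similarities preserve the relation $D(\cdot,P)=D(\cdot,Q)$. They therefore apply equally to a weakly continuous, similarity equivariant location functional $\theta(P)$. The maps $\ell\circ\theta$, $\ell\in\mathfrak F^*$, then replace the maps $D(x,\cdot)$.

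*Scope.* We do not treat the supremum norm or rates of convergence. Gaussian and elliptical families are not models in our sense.

### 3.2 Implications for discretely observed curves

Let $\mathcal M$ consist of the laws in $\mathcal P_0$ carried by the continuous functions, and assume that there is at least one. Infinitely differentiable functions may be used instead, with the same proof. Curve $i$ is recorded on a deterministic finite set $\mathcal V'_{n,i}\subset[0,1]$, with independent centred Gaussian errors of known variance, possibly zero.

**Theorem 3.5.** *An admissible depth of order $m$ is recoverable if and only if, for every finite $k\le m$ and all non-empty open intervals $O_1,\dots,O_k\subset[0,1]$,*
$$\#\{i\le n:\ \mathcal V'_{n,i}\text{ meets each of }O_1,\dots,O_k\}\longrightarrow\infty. \tag{3.1}$$

Thus the order is the number of randomly placed points per curve that the depth requires. A depth of infinite order is lost as soon as every curve has an unobserved gap of some fixed length, however small and wherever placed.

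## 4 A comparative study of the spaces $\mathbb L_p$

### 4.1 Hilbert space

**Theorem 4.1.** *If $p=2$, every admissible depth has infinite order. Hence, for every model and observation scheme, it is recoverable if and only if $P$ itself is recoverable.*

Robustness is responsible for this conclusion. The functional $\mathbb E\|X-\mathbb EX\|^2/\mathbb E\|X-x\|^2$ satisfies P-1 to P-4 on laws of finite positive variance, and depends only on $P^{[1]}$. It is not weakly continuous. So P-6, which was introduced in part to accommodate partial observation, is the property that excludes designs with boundedly many points per curve.

### 4.2 The remaining spaces

Let $p\ne2$, and let $\mathcal P_0$ consist of the laws for which $X(v)$ is atomless for almost every $v$. With $q_v$ the quantile function of $X(v)$, put
$$l(v)=4\int_{1/4}^{1/2}q_v(t)\,dt,\qquad u(v)=4\int_{1/2}^{3/4}q_v(t)\,dt,\qquad \theta=\frac{u+l}2,\qquad w=\frac{u-l}2 .$$
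Let $Y(v)$ be $(X(v)-\theta(v))/w(v)$ truncated to $[-1,1]$, with $Y(v)=0$ where $w(v)=0$. Let $\omega$ be the probability measure on $[0,1]$ with density $w^p/\|w\|^p$. Define
$$\kappa_k=\int\Bigl(\mathbb E\prod_{j\le k}Y(v_j)\Bigr)^2\omega^{\otimes k}(dv),\qquad s_m=\|w\|\Bigl(1+\sum_{k=1}^m2^{-k}\kappa_k\Bigr),$$
and
$$D_m(x,P)=\frac{s_m}{s_m+\|x-\theta\|}.$$
The radial form follows Nieto-Reyes and Battey (2021). The order is controlled by the choice of centre and scale.

**Theorem 4.2.** *If $p\neq2$, then $\mathcal P_0$ is a domain. For every $m\in\{1,2,\dots,\infty\}$, the depth $D_m$ satisfies P-1 to P-4, P-6 and P-6S, and has order $m$.*

Table 1 applies Theorem 3.5 to common designs, conditionally on the sampling times.

**Table 1.** Recoverability of admissible depths.

| Design | $m=1$ | $2\le m<\infty$ | $m=\infty$ (always so if $p=2$) |
|---|---|---|---|
| $N\geq1$ uniform times per curve | ✓ | iff $N\ge m$ | ✗ |
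| Uniform times in a uniformly placed window of fixed length below 1 | ✓ | ✗ | ✗ |
| I.i.d. unbounded numbers of uniform times | ✓ | ✓ | ✓ |
| Common grid with mesh tending to zero | ✓ | ✓ | ✓ |

## 5 Proofs

Call a vector space of measures on a Polish space *closed* if it has the following property. Whenever it contains $\alpha_j-\beta_j$, with $\alpha_j,\beta_j$ positive and converging weakly to $\alpha,\beta$, it contains $\alpha-\beta$. Errors tending to zero in total variation are harmless here, since they can be absorbed into $\alpha_j$ and $\beta_j$.

A closed space is stable under integration. Suppose that it contains $\alpha(z)-\beta(z)$ for all $z$, where $\alpha(z),\beta(z)$ are positive, of bounded mass and weakly continuous in $z$. Then it contains $\int\{\alpha(z)-\beta(z)\}\mu(dz)$, as one sees by approximating $\mu^\pm$ by finitely supported measures.

Let $\mathcal X$ be either $\mathcal P$, or the set of sequences of laws with the pseudometric $\limsup_n d_{\mathcal P}(A_n,B_n)$. A *congruence* is an equivalence relation $\sim$ on $\mathcal X$, closed in $\mathcal X^2$, such that $A\sim B$ implies $(1-c)C+cA\sim(1-c)C+cB$ for all $C\in\mathcal X$ and $c\in[0,1]$. Its *kernel* is $\{t(A-B):t\ge0,\ A\sim B\}$. The following cancellation argument comes from utility theory (Dubra, Maccheroni and Ok, 2004).

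**Lemma 5.1.** *The kernel of a congruence is a vector space, and $A\sim B$ whenever $A-B$ lies in it.*

*Proof.* Symmetry and the mixing of related pairs give the first claim. Suppose that $\frac12(A+C)\sim\frac12(B+C)$. Each of the elements
$$\{C+(k-i)A+iB\}/(k+1),\qquad 0\le i\le k,$$
is then related to the next. Letting $k\to\infty$ gives $A\sim B$.

If $A-B=A'-B'$ with $A'\sim B'$, then $\frac12(A+A')\sim\frac12(A+B')=\frac12(B+A')$, so $A\sim B$. The case $A-B=t(A'-B')$ reduces to this one by mixing if $t\le1$, and by subdividing the segment from $A$ to $B$ if $t>1$. ∎

In particular, the kernel of a congruence on $\mathcal P$ is closed. Fix an admissible $D$ of order $m$. For $A,B\in\mathcal P$, write $A\sim B$ if
$$D\bigl(\cdot,\gamma*\{(1-c)C+cA\}\bigr)=D\bigl(\cdot,\gamma*\{(1-c)C+cB\}\bigr)$$
for all $\gamma\in\mathcal P_0$, $C\in\mathcal P$ and $c\in[0,1]$. By P-6 this is a congruence. Let $\mathcal N$ be its kernel.

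**Lemma 5.2.**

*(a) $\mathcal N$ is stable under similarities, pointwise limits of similarities, and convolution with measures.*

*(b) If $P$ and $Q$ are interchangeable, then $P-Q\in\mathcal N$.*

*(c) If $\sigma^{[m]}=0$, then $\sigma\in\mathcal N$.*

*Proof.* (a) If the similarity $g$ has linear part $L$, then $\gamma*gA=g\{(L^{-1}\gamma)*A\}$. Hence P-1 gives stability under $g$. The other claims follow from closedness and integration of translates.

(b) By P-1, translates of $P$ and $Q$ by a common vector are interchangeable. Replacing one component at a time shows that $\gamma'*P$ and $\gamma'*Q$ are interchangeable for every finitely supported law $\gamma'$. Let $\gamma'\to\gamma$ and take $R=\gamma*C$.

(c) Equality of $m$-point marginals is preserved by mixing and by convolution. ∎

Write $I_1,\dots,I_d$ for the partition of $[0,1]$ into $d$ equal intervals.

**Lemma 5.3.**

*(a) If $\sigma^{[k]}=0$ for every finite $k$, then $\sigma=0$.*

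*(b) Let $k\ge1$. Suppose that, for every $d>k$, $\mathcal N$ contains $\Delta_{h_1}*\dots*\Delta_{h_k}$ whenever the $h_j$ are multiples of the indicators of $k$ distinct intervals among $I_1,\dots,I_d$. Then $m<k$.*

*Proof.* For $v\in I_1\times\dots\times I_d$, put $\rho_vx=\sum_jx(v_j)1_{I_j}$. If $v$ is uniformly distributed, then $\mathbb E\|\rho_vx\|^p=\|x\|^p$. Density of the continuous functions therefore gives $\mathbb E\|\rho_vx-x\|^p\to0$ as $d\to\infty$. So we can choose $v=v(d)$, outside any prescribed null sets, such that $\rho_v\sigma^\pm\to\sigma^\pm$ weakly. This proves (a).

For (b), let $\sigma^{[k-1]}=0$. For $x=\sum_jt_j1_{I_j}$ we have
$$\delta_x=\sum_{J\subset\{1,\dots,d\}}\Delta_J(t),$$
where $\Delta_J(t)$ is the convolution of the measures $\Delta_{t_j1_{I_j}}$, $j\in J$. Integrate against $\sigma_v(dt)$. For almost every $v$ the terms with $|J|<k$ vanish, and the other terms lie in $\mathcal N$. Thus $\rho_v\sigma\in\mathcal N$, and hence $\sigma\in\mathcal N$.

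Consequently $P^{[k-1]}=Q^{[k-1]}$ implies $D(\cdot,\gamma*P)=D(\cdot,\gamma*Q)$. Let $\gamma\to\delta_0$. ∎

We use three published facts.

- A closed ideal of $\mathbb L_1(\mathbb R^k)$ contains every function whose Fourier transform has compact support disjoint from the common zeros of the transforms of the ideal (Rudin, 1962, Section 7.2).
- A function in $\mathbb L_1(\mathbb R)$ with integral zero is an $\mathbb L_1$ limit of functions whose transforms have compact support in $\mathbb R\setminus\{0\}$ (Rudin, 1962, Section 2.6).
- Finite positive Borel measures on a separable Banach space that agree on all balls are equal (Preiss and Tišer, 1991).

By the third fact, for every measure $\nu\ne0$ on $\mathfrak F$ there is $y\in\mathfrak F$ such that
$$\text{the image }\mu_0\text{ of }\nu\text{ under }z\mapsto\|z-y\|^p\text{ is non-zero.}\tag{5.1}$$

**Lemma 5.4.**

*(a) Let a closed space of measures on $\mathbb R^k$ contain all translates of a family of measures whose Fourier transforms have no common zero in $(\mathbb R\setminus\{0\})^k$. Then it contains every product $\bigotimes_{j\le k}(\delta_{t_j}-\delta_{t_j'})$.*

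*(b) Let a closed space of measures on $[0,\infty)$ contain the images of some $\mu_0\ne0$ under all the maps $s\mapsto a(s+b)$, $a,b>0$. Then it contains every $\delta_s-\delta_0$.*

*Proof.* (a) The space contains $\psi*\mu$ for $\psi\in\mathbb L_1$ and $\mu$ in the family. Its complexification therefore contains the closed ideal generated by these functions. By the first two facts, it contains all tensor products of $k$ functions with integral zero. Apply this to mollifications of $\delta_{t_j}-\delta_{t'_j}$ and pass to the limit.

(b) Pull the space back by the exponential map. The result is closed, and contains all translates of the images of $\mu_0$ under $s\mapsto\log(s+b)$. Suppose that their transforms $\int(s+b)^{it}\mu_0(ds)$ vanish for all $b>0$ at some $t\ne0$. Differentiating in $b$ gives
$$0=\Gamma(1-it)\int(s+b)^{it-1}\mu_0(ds)=\int_0^\infty e^{-br}r^{-it}\Bigl\{\int e^{-rs}\mu_0(ds)\Bigr\}dr .$$
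Uniqueness of Laplace transforms, used twice, gives $\mu_0=0$, a contradiction. By (a), the original space contains $\delta_s-\delta_{s'}$ for $s,s'>0$. Let $s'\to0$. ∎

**Lemma 5.5.** *If $p=2$, then $\mathcal N=\{0\}$.*

*Proof.* Fix a unit vector $e$ and an orthonormal basis of $e^\perp$. Let $E_n$ be the span of the first $n$ basis vectors, and let $\Theta_n$ be uniform on its unit sphere. Decompose $z=\langle z,e\rangle e+z_n+z^n$ orthogonally, with $z_n\in E_n$. Put
$$\bar z=(\langle z,e\rangle,\ \|z\|^2-\langle z,e\rangle^2)\in Z:=\mathbb R\times[0,\infty),$$
and let $\bar\mu$ be the image of $\mu$ under $z\mapsto\bar z$. For a measure $\psi$ on $Z$, put
$$[\psi]_n=\int\mathcal L(te+\sqrt s\,\Theta_n)\,\psi(dt,ds).$$

Let $\mathcal J$ consist of those $\psi\in\mathbb L_1(Z)$ with the following property. For every $\epsilon>0$ and all large $n$, there is a law $\tau$ on $\{\|x\|\le\epsilon\}$ such that $[\psi]_n*\tau$ is within $\epsilon$ of $\mathcal N$ in total variation. Since $\mathcal N$ is stable under convolution, $\mathcal J$ is a vector space. It is norm closed.

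*Step 1: $\psi*\bar\mu\in\mathcal J$ for all $\psi\in\mathbb L_1(Z)$ and $\mu\in\mathcal N$.* We may assume that $\psi$ is continuous with compact support in $\{s>0\}$, and that $\psi$ and $\mu$ have total variation at most one. Let $\mu_n\in\mathcal N$ be the average of $\mu$ over the orthogonal group of $E_n$. Rotational invariance gives
$$[\psi]_n*\mu_n=\int[\psi_{n,z}]_n*\delta_{z^n}\,\mu(dz).$$
Here $\psi_{n,z}$ is the expected image of $\psi$ under
$$(t,s)\mapsto\bigl(t+\langle z,e\rangle,\ s+\|z_n\|^2+2\vartheta_n\sqrt s\,\|z_n\|\bigr),$$
and $\vartheta_n$ is the first coordinate of $\Theta_n$. Since $\mathbb E\vartheta_n^2=1/n$, these maps converge in probability to translation by $\bar z$, in the $C^1$ sense near the support of $\psi$. Hence $\psi_{n,z}\to\psi_z:=\psi*\delta_{\bar z}$ in total variation.

Fix $\eta>0$. By tightness and continuity of $z\mapsto\psi_z$, there are disjoint relatively compact Borel sets $A_1,\dots,A_J$ and points $y_j\in A_j$ such that:

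- $\mu$ is non-zero and of constant sign on each $A_j$;
- the complement of their union has $|\mu|$-measure less than $\eta$;
- $\|\psi_z-\psi_{y_j}\|_{TV}<\eta$ for $z\in A_j$.

Let $\beta_{j,n}$ be the law of $z^n$ under $|\mu|$ conditioned on $A_j$. For large $n$, by dominated convergence,
$$\Bigl\|[\psi]_n*\mu_n-\sum_j\mu(A_j)[\psi_{y_j}]_n*\beta_{j,n}\Bigr\|_{TV}\le3\eta,\qquad \Bigl\|[\psi*\bar\mu]_n-\sum_j\mu(A_j)[\psi_{y_j}]_n\Bigr\|_{TV}\le2\eta .$$

Fix an integer $L>2/\eta$. Let $\tau_n$ be the convolution over $j\le J$ of the laws $L^{-1}\sum_{i=0}^{L-1}\beta_{j,n}^{*i}$. Telescoping gives $\|\tau_n*\beta_{j,n}-\tau_n\|_{TV}<\eta$. Thus $[\psi*\bar\mu]_n*\tau_n$ is within $6\eta$ of $[\psi]_n*\mu_n*\tau_n\in\mathcal N$. Moreover $z^n\to0$ uniformly on the $A_j$, while $J$ and $L$ are fixed. So the support of $\tau_n$ shrinks to $\{0\}$, which proves Step 1.

*Step 2.* Suppose that $0\ne\nu\in\mathcal N$. Let $\mathcal I$ be the space of measures $\sigma$ on $Z$ such that $\psi*\sigma\in\mathcal J$ for all $\psi\in\mathbb L_1(Z)$. It is stable under translation by elements of $Z$, and it contains $\bar\mu$ for each $\mu\in\mathcal N$. It is closed, because convolution with $\psi$ turns weak convergence of positive measures into norm convergence.

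A linear isometry $W$ of $\mathfrak F$ into $e^\perp$ is a pointwise limit of orthogonal operators. Take $y$ as in (5.1), and apply the maps $z\mapsto\sqrt a\,W(z-y)$ to $\nu$. The resulting elements of $\mathcal I$ and their translates satisfy the hypothesis of Lemma 5.4(b) on $\{0\}\times[0,\infty)$. Hence $\delta_{(0,s)}-\delta_{(0,0)}\in\mathcal I$ for all $s$.

By translation and integration, every measure on $Z$ now differs from its projection on $\mathbb R\times\{0\}$ by an element of $\mathcal I$. Applying linear similarities to $\nu$, we find that $\mathcal I$ contains the image of $\nu$ under $z\mapsto(\langle z,\xi\rangle,0)$ for every $\xi\ne0$. The Fourier transform of $\nu$ is non-zero at some $\xi\neq0$. Lemma 5.4(a) therefore gives $\delta_{(t,0)}-\delta_{(0,0)}\in\mathcal I$ for all $t$.

Finally, let $\psi$ run through probability densities whose supports shrink to the origin. The definition of $\mathcal J$ provides laws $\rho_j\to\delta_0$ such that the total variation distance from $\rho_j*\Delta_{te}$ to $\mathcal N$ tends to zero. Hence $\Delta_{te}\in\mathcal N$. As $t$ and $e$ are arbitrary, $D(\cdot,\gamma)$ is unchanged when $\gamma\in\mathcal P_0$ is translated. By P-1 it is constant, contrary to admissibility. ∎

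For finite unions of intervals $S$ and $T$, a *rescaling* is an isometry of $\mathbb L_p(S)$ onto $\mathbb L_p(T)$ given by a piecewise affine change of variable, with the weights that preserve the norm. A rescaling of $\mathfrak F$ onto $\mathbb L_p(T)\subset\mathfrak F$ is a pointwise limit of surjective isometries. To see this, keep it on $[0,1-1/j]$ and map $[1-1/j,1]$ onto all that remains of $[0,1]$.

The next lemma replaces random rotation by random isometries of $\mathbb L_p$. Its harmonic weights are those of van Dam and Hayden (2003). It is a concrete form of the amenability results of Giordano and Pestov (2007).

**Lemma 5.6.** *There are random surjective linear isometries $U_n$ of $\mathbb L_p[0,1]$ and random unit vectors $\Theta_n$, each taking finitely many values, such that $d_{\mathcal P}(\mathcal L(U_nz),\mathcal L(\|z\|\Theta_n))\to0$ for every $z$.*

*Proof.* Let $N=n^n$ and $H=\sum_{i\le N}1/i\ge n\log n$. Cut each of $n$ equal intervals into $N$ pieces of relative lengths $1/(iH)$. Rescale the $nN$ pieces onto $nN$ equal slots, and then apply a uniformly random signed permutation of the slots. This defines $U_n$. In the basis of normalised slot indicators, let $\Theta_n$ be a uniformly random signed permutation of the vector with entries $(iH)^{-1/p}$, $i\le N$, followed by zeros.

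Let $z$ be a unit vector that is constant on the $n$ intervals, and let $t_j$ be the integral of $|z|^p$ over the $j$th. The $p$th powers of the absolute entries of $U_nz$ are the numbers $t_j/(iH)$. Arrange them as $b_1\ge b_2\ge\dots\ge b_{nN}$. For each $r>0$, at most $\sum_jt_jr=r$ of them are at least $1/(rH)$. Therefore
$$b_i\le\frac1{iH},\qquad\sum_{i>N}b_i\le\frac{\log n}{H}\le\frac1n .$$
The sequences $(b_i)$ and $(1\{i\le N\}/(iH))$ both sum to one, so their $\ell_1$ distance is at most $2/n$. Since $|s^{1/p}-t^{1/p}|^p\le|s-t|$, we can couple $U_nz$ and $\Theta_n$ within distance $(2/n)^{1/p}$. For general $z$, use homogeneity and approximation by step functions. ∎

**Lemma 5.7.** *Suppose that $m<\infty$ or that P-6S holds. Let $S$ be a finite union of intervals whose complement $T$ has positive length, and put $\pi z=z1_S$. Then $\nu\in\mathcal N$ implies $\pi\nu\in\mathcal N$.*

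*Proof.* *Finite order.* Choose $n$ disjoint intervals in $T$, and let $y_i=y_i(z)$ be $z1_T$ rescaled onto the $i$th. Each map $z\mapsto\pi z+y_i$ is a rescaling. Averaging the images of $\nu$ gives
$$\pi\nu+\frac1n\int\delta_{\pi z}*\sum_i\Delta_{y_i}\ \nu(dz)\in\mathcal N. \tag{5.2}$$
For $t\in[0,1]$, the convolution $\Pi_t$ of the measures $\delta_0+t\Delta_{y_i}$, $i\le n$, is a law. A convolution of more than $m$ of the $\Delta_{y_i}$ has zero $m$-point marginal, because any $m$ points miss one of the supports. So $\Pi_t^{[m]}$ is a polynomial in $t$ of degree at most $m$, with linear coefficient $(\sum_i\Delta_{y_i})^{[m]}$.

By interpolation, there are constants $c_0,\dots,c_m$, depending only on $m$, such that $\sum_jc_j\Pi_{j/m}$ has the same $m$-point marginal as $\sum_i\Delta_{y_i}$. Substitute it in (5.2), using Lemma 5.2(c). The total variation distance from $\pi\nu$ to $\mathcal N$ is then $O(1/n)$, and the claim follows.

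*P-6S.* Let $\mathcal T$ be the set of uniformly continuous functions $f:\mathcal P\to\mathbb R$ that are constant on the classes of $\sim$. For sequences of laws, write $(A_n)\approx(B_n)$ if
$$f((1-c)C_n+cA_n)-f((1-c)C_n+cB_n)\to0$$
for all $f\in\mathcal T$, all $c\in[0,1]$ and all sequences $(C_n)$. This is a translation invariant congruence. Its kernel $\mathcal N^*$ contains every sequence in $\mathcal N$ that is bounded in total variation.

We first show that a constant sequence in $\mathcal N^*$ has its value in $\mathcal N$. Let the constant sequences $A$ and $B$ be related, fix $x,\gamma,C,c$, and put
$$C_t=(1-c)C+c\{(1-t)A+tB\},\qquad 0\le t\le1.$$
Then $f(C_s)=f(C_t)$ for all $f\in\mathcal T$. By P-6S, for each $t$ there is $c'>0$ such that $D(x,\gamma*\{(1-c')C_t+c'\,\cdot\,\})$ belongs to $\mathcal T$. Hence $t\mapsto D(x,\gamma*C_t)$ is locally constant on $[0,1]$, and $A\sim B$.

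Now let $0\ne\nu\in\mathcal N$. Take $U_n$ and $\Theta_n$ from Lemma 5.6 for the space $\mathbb L_p(T)$, and extend $U_n$ by the identity on $\mathbb L_p(S)$. For $\mu\in\mathcal N$, the sequence of averages $\mathbb E[U_n\mu]$ lies in $\mathcal N^*$. Apply Lemma 5.6 and dominated convergence to $\mu^+$ and $\mu^-$ separately. This gives
$$\Bigl(\int\mathcal L(\pi z+\|z1_T\|\Theta_n)\,\mu(dz)\Bigr)_n\in\mathcal N^*. \tag{5.3}$$

Let $\mathcal I$ consist of the measures $\sigma$ on $[0,\infty)$ for which $(\int\mathcal L(s^{1/p}\Theta_n)\,\sigma(ds))_n\in\mathcal N^*$. This space is closed, by Lemma 5.1 and because $r\mapsto\mathcal L(r\Theta_n)$ is Lipschitz uniformly in $n$.

Choose two disjoint intervals in $T$. Let $W$ rescale $\mathfrak F$ onto the first, and let $e$ be a unit vector supported on the second. With $y$ as in (5.1), apply (5.3) to the image of $\nu$ under
$$z\mapsto a^{1/p}\{W(z-y)+b^{1/p}e\}.$$
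This shows that $\mathcal I$ contains the image of $\mu_0$ under $s\mapsto a(s+b)$. By Lemma 5.4(b), $(\mathcal L(r\Theta_n)-\delta_0)_n\in\mathcal N^*$ for every $r\ge0$.

Take $r=\|z1_T\|$, translate by $\pi z$, and integrate against $\nu(dz)$. The integral remains in $\mathcal N^*$, because the laws involved are Lipschitz in $z$ uniformly in $n$. Subtracting it from (5.3), with $\mu=\nu$, leaves the constant sequence $\pi\nu$. ∎

**Proof of Theorem 3.3.** Equality of $m$-point marginals is preserved by mixing, which gives sufficiency. Conversely, let $P$ and $Q$ be interchangeable, so that $\nu=P-Q\in\mathcal N$. If $p=2$, Lemma 5.5 gives $P=Q$.

Let $p\ne2$, and suppose that $\nu^{[m]}\ne0$. By Lemma 5.3(a), $\nu^{[k]}\ne0$ for some finite $k\le m$. By Lebesgue's differentiation theorem and Fubini's theorem, there are distinct $v_1,\dots,v_k\in(0,1)$ such that $\nu_v\ne0$ and, for $|\nu|$-almost every $z$,
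$$\frac1\eta\int_{v_j}^{v_j+\eta}|z(t)-z(v_j)|^p\,dt\to0\quad\text{as }\eta\downarrow0,\qquad j\le k. \tag{5.4}$$

Fix $d>k$ and any $k$ of the $d$ equal intervals. Relabel them $I_1,\dots,I_k$, and let $S$ be their union. Fix $a\in(\mathbb R\setminus\{0\})^k$. For small $\eta$, define a linear map $g_\eta$ as follows. On $I_j$, the function $g_\eta z$ is $a_j$ times the restriction of $z$ to $[v_j,v_j+\eta|a_j|^p]$, reparametrised affinely. The rest of $z$ is rescaled onto the complement of $S$ and multiplied by $(d\eta)^{-1/p}$.

Every part of $\|z\|^p$ is thereby multiplied by $(d\eta)^{-1}$, so $g_\eta$ is a similarity. Lemma 5.7 gives $\pi g_\eta\nu\in\mathcal N$. Letting $\eta\downarrow0$ and using (5.4), we find that $\mathcal N$ contains the image of $\nu$ under
$$z\mapsto\sum_{j\le k}a_jz(v_j)1_{I_j}.$$

Identify the span of these indicators with $\mathbb R^k$. The images have Fourier transforms $\hat\nu_v(a_1\xi_1,\dots,a_k\xi_k)$. By continuity, $\hat\nu_v$ is non-zero at some point with no zero coordinate. As $a$ varies, the transforms therefore have no common zero in $(\mathbb R\setminus\{0\})^k$. Lemma 5.4(a) supplies the hypothesis of Lemma 5.3(b), so $m<k$. This is a contradiction. ∎

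**Proof of Theorem 3.4.** We begin with a factorisation principle. Let $\Phi$ and $\Psi$ be continuous on a compact set $\mathcal C$, and suppose that $\Phi(P)=\Phi(Q)$ implies $\Psi(P)=\Psi(Q)$. Given a consistent estimator $\hat\Phi_n$, let $\hat P_n$ be the first term of a fixed dense sequence in $\mathcal C$ that minimises the distance from $\Phi(\cdot)$ to $\hat\Phi_n$ within $1/n$. Then $\Phi(\hat P_n)\to\Phi(P)$ in probability. By compactness, $\Psi(\hat P_n)\to\Psi(P)$ in probability.

Taking $\Phi(P)=P^{[m]}$ and $\Psi=D(x,\cdot)$ proves sufficiency.

Conversely, let $D$ be recoverable and let $\mathcal C\subset\mathcal M$ be compact. For $x\in\mathfrak F$, $R\in\mathcal M$ and $c\in[0,1]$, put
$$\phi(P)=D(x,(1-c)R+cP).$$
Replace each observation, independently with probability $1-c$, by one simulated from $R$ through the same kernel. The result is distributed as data from $(1-c)R+cP$, and these laws form a compact subset of $\mathcal M$. So each $\phi$ has a consistent estimator on $\mathcal C$.

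By Theorem 3.3, P-6 and the density of $\mathcal M$, the open sets $\{(P,Q):\phi(P)\ne\phi(Q)\}$ cover $\{(P,Q)\in\mathcal C^2:P^{[m]}\ne Q^{[m]}\}$. Choose a countable subcover, given by $\phi_1,\phi_2,\dots$. Apply the factorisation principle to $\Phi=(\phi_j)_j$ and $\Psi(P)=P^{[m]}$. ∎

**Proof of Theorem 3.5.** *Sufficiency.* Fix a finite $k\le m$. For each ordered $k$-tuple of distinct intervals among $I_1,\dots,I_d$, consider the curves observed in all of them. From each such curve take the first time and recorded value in each interval, and form the empirical measure of these vectors. Average over the tuples.

By (3.1), we can let $d\to\infty$ so slowly that the smallest number of curves used for a tuple tends to infinity. The integral of a bounded Lipschitz function against the averaged measure then has variance tending to zero. By uniform continuity of $X$, its expectation converges to the integral against the law $\Phi_k(P)$ of $(V_j,X(V_j)+\varepsilon_j)_{j\le k}$, where the $\varepsilon_j$ are the errors.

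Thus $\Phi_k$ is consistently estimable. It is continuous, and it determines $P^{[k]}$ by deconvolution. The factorisation principle, applied to the family of all the $\Phi_k$, shows that $D$ is recoverable.

*Necessity.* Suppose that $D$ is recoverable, but that the count in (3.1) is at most $N$ along a subsequence. After shrinking them, we may assume that the $O_j$ are disjoint and leave a complement of positive length.

Let $h_j$ be smooth with compact support in $O_j$. Let $A^+$ and $A^-$ be the laws of $\sum_{j\in J}h_j$, where $J$ is a uniformly random subset of $\{1,\dots,k\}$ of even and odd size respectively. Then $A^+-A^-$ is a non-zero multiple of $\Delta_{h_1}*\dots*\Delta_{h_k}$. For $\gamma,R\in\mathcal M$ and $c\in[0,1]$, put
$$P^\pm=(1-c)R+c\,\gamma*A^\pm,\qquad \bar P=\tfrac12(P^++P^-).$$

A curve that is not observed in some $O_j$ yields data with the same distribution under all three laws. Along the subsequence, the whole sample under $P^\pm$ therefore has density at most $2^N$ with respect to the sample under $\bar P$. A consistent estimator must have the same limit under all three, so $D(\cdot,P^+)=D(\cdot,P^-)$.

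By density of $\mathcal M$, the laws $\gamma*A^+$ and $\gamma*A^-$ are interchangeable. Letting $\gamma\to\delta_0$ gives $\Delta_{h_1}*\dots*\Delta_{h_k}\in\mathcal N$. By closedness this extends to all $h_j\in\mathbb L_p(O_j)$. Rescaling the $O_j$ onto any $k$ of the intervals $I_1,\dots,I_d$ gives the hypothesis of Lemma 5.3(b). Hence $m<k$, a contradiction. ∎

**Proof of Theorem 4.1.** Suppose that $m<\infty$, and take non-zero $h_0,\dots,h_m$ with disjoint supports. The measure $\Delta_{h_0}*\dots*\Delta_{h_m}$ is non-zero and has zero $m$-point marginal. This contradicts Lemmas 5.2(c) and 5.5. The second assertion follows from Theorem 3.4. ∎

**Proof of Theorem 4.2.** *P-6 and P-6S.* We work with the Prohorov metric, which is uniformly equivalent to $d_{\mathcal P}$ (Dudley, 2002, Section 11.6). Every law has a neighbourhood on which $\Pr(\|X\|>r)\le1/16$ for some fixed $r$. For $t\in[1/8,7/8]$ we have $\Pr(|X(v)|\ge|q_v(t)|)\ge1/8$. On this neighbourhood, therefore,
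$$\sup_{1/8\le t\le7/8}|q_v(t)|^p\le16\,\mathbb E\bigl[|X(v)|^p\,1\{\|X\|\le r\}\bigr]. \tag{5.5}$$
The right side has integral at most $16r^p$. In particular $l,u\in\mathfrak F$.

Let $P$ and $P'$ lie in the neighbourhood, at distance less than $\eta\le1/8$. By Strassen's theorem there is a coupling with $\|X-X'\|\le\eta$ outside an event of probability at most $\eta$. Let $X''$ equal $X$ on that event and $X'$ elsewhere. Then
$$\int_0^1|q_v-q_v''|^p\,dt\le\mathbb E|X(v)-X''(v)|^p,\qquad q'_v(t-\eta)\le q''_v(t)\le q'_v(t+\eta).$$
The first inequality gives $\|l-l''\|^p\le4\eta^p$. The second gives $|l''(v)-l'(v)|\le8\eta\sup_{[1/8,7/8]}|q_v'|$. The same bounds hold for $u$. By (5.5), $\theta$ and $w$ are locally Lipschitz functions of the law.

On the open set of laws with $w\ne0$, which contains $\mathcal P_0$, the measure $\omega$ is consequently locally Lipschitz in total variation. Moreover, pointwise,
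$$w|Y-Y'|\le|X-X'|+|\theta-\theta'|+2|w-w'|.$$
Hölder's inequality gives $\mathbb E\int|Y-Y'|\,d\omega=O(\eta)$. Hence $|\kappa_k-\kappa'_k|=O(k\eta)$, uniformly in $k$. So $s_m$ and $D_m(x,\cdot)$ are locally Lipschitz on this open set, which proves P-6 and P-6S.

*P-1.* For $p\ne2$, Banach's description of the isometries shows that a similarity of ratio $a$ has the form $gx=b+h\cdot(x\circ\varphi)$. Here $h$ does not vanish, and $\varphi$ is invertible and preserves null sets in both directions (see Kalton and Randrianantoanina, 1994, Theorem 1.1). It follows that $\mathcal P_0$ is stable under similarities. It is also convex and stable under convolution, so it is a domain.

Under $g$, the functions $\theta$, $w$ and $Y$ become $g\theta$, $|h|(w\circ\varphi)$ and $\operatorname{sign}(h)(Y\circ\varphi)$. The map $\varphi$ carries the new $\omega$ to the old one. Thus $\kappa_k$ is unchanged and $s_m$ is multiplied by $a$, which gives P-1.

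*P-2, P-3 and P-4.* The depth is a continuous, strictly decreasing function of $\|x-\theta\|$. By equivariance, $\theta$ is the centre of symmetry when there is one.

*Order.* The depth depends only on $P^{[m]}$, and has order at least one. Let $2\le k\le m$ with $k$ finite, and put $X=\sum_{j\le k}\epsilon_j1_{I_j}$ on $k$ equal intervals. Let $A$ be its law for independent fair signs $\epsilon_j$, and let $B$ be its law conditionally on $\prod_j\epsilon_j=1$. Then $A^{[k-1]}=B^{[k-1]}$, and both laws have $\theta=0$, $w=1$ and $Y=X$.

Under $A$, the expectation $\mathbb E\prod_iY(v_i)$ is one if every interval contains an even number of the $v_i$, and zero otherwise. Under $B$ it is also one if every interval contains an odd number. Hence $\kappa_j(B)\ge\kappa_j(A)$ for all $j$, with strict inequality at $j=k$, and $s_m(B)>s_m(A)$.

By continuity, $\gamma*A$ and $\gamma*B$ have different depth functions for $\gamma\in\mathcal P_0$ near $\delta_0$, although their $(k-1)$-point marginals agree. The order is therefore $m$. ∎
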